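# Bounds on the Restricted Isometry Constant for Orthogonal Matching Pursuit to Fail on Every Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known counterexamples at the sharp restricted isometry threshold of orthogonal matching pursuit (OMP) exhibit failure on one support. This letter studies the infimum $\tau(K,n)$ of $\delta_{K+1}$ over real matrices with $n$ columns for which *every* support of size $K$ carries a vector that OMP can fail to recover in $K$ iterations. Let $L=\ln(en/K)$. We first construct counterexamples and then prove a matching lower bound. Together they show that $\tau(K,n)$ has order $\min\{\sqrt{L/K},K^{-1/4}\}$ for all $n>K\ge2$, and that $\tau(K,n)\sim\sqrt{2L/K}$ when $L\to\infty$ and $L=o(\sqrt K)$. Finally, we show that $\tau(K,n)$ equals the threshold $1/\sqrt{K+1}$ of Wen, Zhu and Li and of Mo in exactly two cases: $n=K+1$ and a symmetric Hadamard matrix of order $K+1$ with unit diagonal exists, or $K=3$ and $n\in\{5,6\}$.

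## 1. Introduction

Suppose that we observe
$$y=Ax, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known and $x\in\mathbb R^n$ has $K$ nonzero entries, with $n>K\ge2$. Orthogonal matching pursuit (OMP), stated in Algorithm 1, estimates the support of $x$ one index at a time. We write $A_j$ for a column of $A$ and $A_T$ for the submatrix with columns in $T$. The columns need not be normalized.

The performance of OMP is often described through the restricted isometry constant $\delta_k$ [1]. This is the least number such that every $x$ with at most $k$ nonzero entries satisfies
$$(1-\delta_k)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta_k)\|x\|_2^2. \tag{2}$$

Mo and Shen [2] and Wang and Shim [3] gave matrices with $\delta_{K+1}=1/\sqrt K$ on which OMP can fail. Wen, Zhu and Li [4] did so for every $\delta_{K+1}\in[1/\sqrt{K+1},1)$. Mo [5] then proved that $\delta_{K+1}<1/\sqrt{K+1}$ guarantees recovery, so this range cannot be enlarged (see [6] for noisy measurements). However, the example of [4] is a square matrix, and its failure is shown on one support. We ask how far the failure can be extended.

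Throughout, a *support* is a $K$-element subset of $\{1,\dots,n\}$. We say that OMP *fails on* $S$ if, for some $x$ with $\operatorname{supp}(x)=S$ and some way of breaking ties, its output differs from $x$. Define
$$\tau(K,n)=\inf\{\delta_{K+1}(A)<1:\ A\text{ has }n\text{ columns and OMP fails on every support}\},$$
with $\tau=1$ if there is no such matrix. Put
$$L=\ln(en/K),\qquad \theta=\min\{\sqrt{L/K},\,K^{-1/4}\}.$$

One matrix that fails on every support is the regular simplex with $2K$ columns, used by Cai, Wang and Xu [7] to show that the coherence bound is sharp. Its constant $\delta_{K+1}$ exceeds $1/3$ under every scaling. Failure for random matrices was studied by Rauhut [8]. We will construct matrices that fail on every support with $\delta_{K+1}=O(\theta)$. In particular, $O(K^{-1/4})$ is enough however large $n$ is.

In the other direction, [5] gives $\tau\ge1/\sqrt{K+1}$, and we know of no better earlier bound. Average-case guarantees such as [9] use coherence and random signs, so they do not cover all vectors on a support. We will raise the lower bound to order $\theta$, and obtain the sharp constant when $L\to\infty$ and $L=o(\sqrt K)$. We will also find all pairs $(K,n)$ for which $\tau=1/\sqrt{K+1}$.

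> **Algorithm 1 (OMP).** Input: $y$, $A$, $K$. Set $r^0=y$ and $T^0=\emptyset$. For $k=1,\dots,K$:
> 1. Choose $j$ maximizing $|\langle r^{k-1},A_j\rangle|$, and set $T^k=T^{k-1}\cup\{j\}$.
> 2. Let $x^k$ minimize $\|y-Au\|_2$ over vectors $u$ supported in $T^k$.
> 3. Set $r^k=y-Ax^k$.
>
> Output: $x^K$.

## 2. Main Results

We begin with the counterexamples, then prove the lower bound, and end with the value $1/\sqrt{K+1}$. Write $N=K+1$, $G=A^TA$ and $\delta=\delta_{K+1}$. Unmarked norms are Euclidean or spectral, and constants in $O(\cdot)$ are absolute unless indicated.

By (2), $\delta=\max_{|T|=N}\|G_{TT}-I\|$. Hence
$$\|G_{PQ}\|\le\delta\quad\text{if }P\cap Q=\emptyset\text{ and }|P|+|Q|\le N. \tag{3}$$
If $\delta<1$, $S$ is a support and $j\notin S$, it follows that
$$\|G_{SS}^{-1}G_{Sj}-G_{Sj}\|\le\delta^2/(1-\delta). \tag{4}$$

We will use Tropp's exact recovery criterion [10], which is stated in terms of
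$$F(S)=\max_{j\notin S}\|G_{SS}^{-1}G_{Sj}\|_1.$$

**Lemma 1** (Tropp). *Let $\delta<1$. If $F(S)<1$, then OMP does not fail on $S$. If $F(S)>1$, there is a vector with support $S$ for which the first selected index lies outside $S$, however ties are broken.*

**Proof.** For $r$ in the range of $A_S$, we have $\langle A_j,r\rangle=(G_{SS}^{-1}G_{Sj})^TA_S^Tr$. So if $F(S)<1$, each nonzero residual selects an index of $S$. This index is new, because the residual is orthogonal to the columns already selected.

If $F(S)>1$, choose $j\notin S$ and $\sigma\in\{\pm1\}^S$ with $\sigma^TG_{SS}^{-1}G_{Sj}>1$. The vector $x=G_{SS}^{-1}\sigma$, extended by zero, satisfies $(Gx)_j>1=\|(Gx)_S\|_\infty$. A small perturbation makes its support exactly $S$ and preserves the strict inequality. ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n>K\ge2$ and $C\theta\le t<1$, some matrix with $n$ columns and $O(K^2+K^{3/2}L)$ rows has $\delta_{K+1}=t$ and $F(S)>1$ for every support $S$.*

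*Moreover, for each $\varepsilon\in(0,1)$ there is $L_0$ such that, when $L_0\le L\le\sqrt K$, such a matrix exists for all $(1+\varepsilon)\sqrt{2L/K}\le t<1$, with $O_\varepsilon(K^2)$ rows.*

The example of [4] has one column that competes with all the others. Every support omits one of the first $K+1$ columns, and we arrange that one omitted column always plays this role.

**Proof.** Replacing $A$ by $cA$ does not change $F$. The constant $\delta_{K+1}(cA)$ is continuous in $c$ and equals $1$ at $c=0$. So it suffices to construct a matrix whose constant is at most the left endpoint of the stated range. We may assume that $K$ is large: the first claim is void for bounded $K$ if $C$ is large, and the second has $K\ge L_0^2$.

Fix $0<\gamma\le1/4$, with $\gamma=1/4$ for the first claim. Choose $\Phi$ with $n-N$ columns and $O(\gamma^{-2}\theta^{-2}KL)$ rows such that all principal submatrices of $\Phi^T\Phi-I$ of order at most $N$ have norm at most $\gamma\theta$. If $n\le2N$, take the identity. Otherwise a scaled Gaussian matrix has this property with positive probability [11, Theorem 9.2].

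Let $U$ be a strictly upper triangular $n\times n$ matrix whose nonzero rows are among the first $N$, and let $\bar U$ consist of these $N$ rows. Set
$$A=\begin{bmatrix}[\,I_N\ \ 0\,]+\bar U\\ [\,0\ \ \Phi\,]\end{bmatrix},\qquad\text{so that}\qquad G=I+U+U^T+U^TU+D.$$
Here $D$ equals $\Phi^T\Phi-I$ on the indices above $N$ and is zero elsewhere. The number of rows is as claimed. With $\rho=\max_{|T|=N}\|U_T\|$, we have
$$\delta\le\max_{|T|=N}\|(U+U^T)_{TT}\|+\rho^2+\gamma\theta. \tag{5}$$

*Case 1: $L\le\sqrt K$.* Let $\mu=(1+\gamma)/K$. For $i\le N$ and $j>i$, take $U_{ij}=\pm\mu$ with independent uniform signs. Write $U=U'+U''$, where $U'$ keeps the first $N$ columns.

Suppose that $X$ is an $N\times N$ matrix whose entries are zeros or independent uniform signs. The unit sphere has a $\gamma$-net of size at most $(3/\gamma)^N$, and $(1-2\gamma)\|X\|$ is at most the maximum of $u^TXv$ over this net. Hoeffding's inequality therefore gives
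$$\Pr\{(1-2\gamma)\|X\|>s\}\le(3/\gamma)^{2N}e^{-s^2/2}.$$
Put $b=1+2\ln(3/\gamma)$. Since $\binom nN\le e^{NL}$, with probability at least $1-2e^{-N}$ we have
$$\|U'\|\le\frac{\mu\sqrt{2Nb}}{1-2\gamma},\qquad \max_{|T|=N}\|U''_T\|\le\frac{\mu\sqrt{2N(L+b)}}{1-2\gamma}.$$
Fix such signs. The matrix $U''+U''^T$ is block off-diagonal, so $\|(U''+U''^T)_{TT}\|\le\|U''_T\|$. Hence $\rho$ and the first term of (5) are both at most
$$\beta=\frac{1+\gamma}{1-2\gamma}\,\frac{\sqrt{2N}}{K}\left(\sqrt{L+b}+2\sqrt b\right).$$
For $\gamma=1/4$, this gives $\delta=O(\theta)$. If we first take $\gamma$ small and then $L_0$ large, it gives $\delta\le(1+\varepsilon)\sqrt{2L/K}$.

Given a support $S$, choose $j\le N$ outside $S$. Then $G_{Sj}=\mu\sigma+(U^TU)_{Sj}$ for some $\sigma\in\{\pm1\}^S$, and $\|(U^TU)_{Sj}\|\le\rho\mu\sqrt K$. Thus, for large $K$,
$$F(S)\ge\sigma^TG_{SS}^{-1}G_{Sj}\ge(1+\gamma)\left(\frac1{1+\delta}-\frac{\rho}{1-\delta}\right)>1.$$

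*Case 2: $L>\sqrt K$.* Now $\theta=K^{-1/4}$. Let $h$ be a power of two with $\sqrt K\le h<2\sqrt K$. Divide $\{1,\dots,N\}$ into consecutive blocks $B_0,B_1,\dots$ of size $h$, the last one possibly shorter. Take $U=V+W$, where:

- $V_{ij}=2/K$ for $i\in B_0$ and $j>i$;
- for $l\ge1$, the block $W_{B_{l-1}B_l}$ is $2/h$ times the first $|B_l|$ columns of a Hadamard matrix of order $h$;
- all other entries of $V$ and $W$ are zero.

We have $\|W\|\le2/\sqrt h$ and $\|V_T\|\le2\sqrt{hN}/K$ for $|T|=N$. Hence $\rho=O(\theta)$, and (5) gives $\delta=O(\theta)$.

Given a support $S$, let $j\le N$ be the least index outside $S$. Suppose first that $j\in B_l$ with $l\ge1$. Then $P=B_{l-1}$ is contained in $S$, and $\|W_{Pj}\|_1=2$. Keeping only the coordinates in $P$ and using (4), we obtain
$$F(S)\ge2-\frac{2h}K-\sqrt h\,\rho^2-\frac{\sqrt h\,\delta^2}{1-\delta}=2-O(\theta).$$

Suppose next that $j\in B_0$. Then
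$$G_{Sj}=\tfrac2K\mathbf 1+w+(U^TU)_{Sj},$$
where $w$ is supported in $S\cap B_1$ and $\|w\|\le2\theta$. Also $\|(U^TU)_{Sj}\|\le2\rho\sqrt h/K=O(1/K)$.

Let $\sigma$ be the indicator vector of $S\setminus(B_0\cup B_1\cup B_2)$, and let $E=G_{SS}-I$. Regard $w$ and $\sigma$ as extended by zero. Then $Uw$ is supported in $B_0$, $U^Tw$ is supported in $B_2$, and $Dw=0$. So $\sigma^Tw=0$ and $\sigma^TEw=\sigma^TU^TUw$. The identity $G_{SS}^{-1}=I-E+E^2G_{SS}^{-1}$ now gives
$$|\sigma^TG_{SS}^{-1}w|\le\sqrt K\left(\rho^2+\frac{\delta^2}{1-\delta}\right)\|w\|=O(\theta).$$
Consequently,
$$F(S)\ge\sigma^TG_{SS}^{-1}G_{Sj}\ge\tfrac2K(K-3h)-O(\theta)=2-O(\theta).$$
In both cases $F(S)>1$ for large $K$. ∎

We next show that these examples cannot be improved in order.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $L_0\ge1$ with the following property. Suppose that a number $\Lambda$ and a matrix $A$ with $n$ columns satisfy*
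$$L_0\le\Lambda\le\min\{L,\sqrt K/L_0\},\qquad \delta_{K+1}\le(1-\varepsilon)\sqrt{2\Lambda/K}. \tag{6}$$
*Then there is a support $S$ with $F(S)<1$, so OMP recovers every vector with support $S$ in $K$ iterations.*

*More precisely, there is a set $P$ of $h=\lceil16\Lambda/\varepsilon\rceil$ indices such that $F(S)<1$ for all but a fraction $O(\varepsilon^{-1}K^{-1/4}\sqrt{\ln K})$ of the supports containing $P$.*

The proof needs two lemmas. Let $Z$ be $G$ with its diagonal replaced by zeros, and define the *load* of column $j$ by
$$\ell_j=\frac K{n-K}\sum_{i=1}^n|Z_{ij}|.$$
The first lemma shows that few columns have a large load. Note that (6) gives $K\ge L_0^4$ and $K/n\le e^{1-\Lambda}$. For fixed $\varepsilon$, both $h/K$ and $K/n$ therefore tend to zero uniformly as $L_0\to\infty$.

**Lemma 2.** *If (6) holds and $L_0$ is large in terms of $\varepsilon$, then every set $P$ of $h$ indices contains some $j$ with $\ell_j\le1-\varepsilon/2$.*

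**Proof.** Put $\gamma=\varepsilon/4$, $q=N-h$ and $a=(1-\gamma)\sqrt{2\Lambda/h}$, so that $a^2\le\gamma/2$. Let $z$ be uniform on the unit sphere of $\mathbb R^h$, and let $p=\Pr\{|z_1|\ge a\}$.

Write $z=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. By Markov's inequality, $\sum_{i\ge2}\zeta_i^2\le h$ with probability at least $1/h$. Hence
$$p\ge\frac1h\Pr\left\{\zeta_1^2\ge2\Lambda\,\frac{(1-\gamma)^2}{1-\gamma/2}\right\}\ge e^{-(1-\gamma)\Lambda}.$$
The last step holds for large $\Lambda$, because $\Pr\{\zeta_1^2\ge2s\}=e^{-(1+o(1))s}$ and $(1-\gamma)^2/(1-\gamma/2)<1-\gamma$.

For $i\notin P$, put $u_i=G_{Pi}$. By (3), for each $z$, fewer than $q$ indices satisfy $|\langle z,u_i\rangle|>\delta/\sqrt q$. Call $i$ *long* if $\|u_i\|>\delta/(a\sqrt q)$. A long index satisfies the preceding inequality with probability at least $p$, so there are at most $q/p$ long indices.

Divide the long indices into at most $2/p$ groups of size at most $q$. By (3), each group has $\sum\|u_i\|^2\le h\delta^2$, and hence $\sum\|u_i\|\le\delta\sqrt{qh}$. Therefore
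$$\sum_{i\notin P}\|u_i\|\le\frac{n\delta}{a\sqrt q}+\frac{2\delta\sqrt{qh}}p.$$
We also have $\|u_i\|_1\le\sqrt h\|u_i\|$, and $\sum_{i\in P}|Z_{ij}|\le\sqrt h\,\delta$ for $j\in P$. These estimates give
$$\frac1h\sum_{j\in P}\sum_{i=1}^n|Z_{ij}|\le\frac{n\delta}{(1-\gamma)\sqrt{2\Lambda q}}+\frac{3\delta\sqrt K}{p}.$$
Multiplying by $K/(n-K)$ and using (6), we find
$$\frac1h\sum_{j\in P}\ell_j\le\frac n{n-K}\left(\frac{1-\varepsilon}{1-\gamma}\sqrt{\frac Kq}+3\sqrt{2\Lambda}\,e^{1-\gamma\Lambda}\right).$$
As $L_0\to\infty$, the right side tends uniformly to $(1-\varepsilon)/(1-\gamma)\le1-3\varepsilon/4$. ∎

The second lemma controls all columns at once, with a bound that does not depend on $n$. We write $s_+=\max\{s,0\}$.

**Lemma 3.** *Let $R$ be a set of indices with $8\le|R|\le K$, and let $\zeta_i$ be independent standard Gaussian variables. Then*
$$\mathbb E\max_{1\le j\le n}\Big(\sum_{i\in R}\zeta_i|Z_{ij}|\Big)_+=O(\delta\sqrt{\ln K}).$$

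**Proof.** The Sudakov–Fernique inequality [12, Theorem 7.2.11] states that centered Gaussian families with $\mathbb E(X_j-X_{j'})^2\le\mathbb E(Y_j-Y_{j'})^2$ for all $j,j'$ satisfy $\mathbb E\max X_j\le\mathbb E\max Y_j$. Since $||s|-|s'||\le|s-s'|$, we may apply it, with a zero variable adjoined, to replace $|Z_{ij}|$ by $Z_{ij}$.

Split $R$ into two nearly equal parts. It suffices to treat one part $R_1$, whose size $d$ satisfies $d\ge4$ and $2d\le N$. Put $v_j=Z_{R_1j}$, so that $\|v_j\|\le\delta$. Let $z$ be uniform on the unit sphere of $\mathbb R^d$. By (3), fewer than $d$ indices outside $R_1$ satisfy $\langle z,v_j\rangle>\delta/\sqrt d$. Counting the indices of $R_1$ as well, we get
$$\sum_j\Pr\{\langle z,v_j\rangle>\delta/\sqrt d\}\le2d. \tag{7}$$

The density of $z_1$ is proportional to $(1-s^2)_+^{(d-3)/2}$. For $s,u\ge0$ we have $(1-(s+u)^2)_+\le(1-s^2)_+e^{-u^2}$, and so
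$$\Pr\{z_1>s+u\}\le e^{-du^2/8}\Pr\{z_1>s\}.$$
Combining this with $\|v_j\|\le\delta$ and (7) yields
$$\Pr\Big\{\max_j\langle z,v_j\rangle>\delta(d^{-1/2}+u)\Big\}\le2d\,e^{-du^2/8}.$$
Integrating the minimum of this bound and $1$ gives $\mathbb E\max_j\langle z,v_j\rangle_+=O(\delta\sqrt{(\ln d)/d})$. A standard Gaussian vector is $z$ times an independent length whose mean is at most $\sqrt d$. The lemma follows. ∎

**Proof of Theorem 2.** Let $P$ consist of $h$ indices with the largest loads. By Lemma 2, $\ell_j\le1-\varepsilon/2$ for all $j\notin P$.

Put $k=K-h$. Draw distinct indices $i_1,\dots,i_k,i'_1,\dots,i'_k$ uniformly from outside $P$, and set
$$R=\{i_1,\dots,i_k\},\qquad S=P\cup R,\qquad Y=\max_j\Big(\sum_{i\in R}|Z_{ij}|-\ell_j\Big)_+.$$
We bound $\mathbb EY$ by the standard symmetrization argument. Given $R$, each $i'_s$ is uniform on the $n-K$ indices outside $S$. Hence the conditional mean of $\sum_s|Z_{i'_sj}|$ is at most $\ell_j$. Exchanging $i_s$ and $i'_s$ preserves the joint distribution. With independent uniform signs $\xi_s$, Jensen's inequality and Lemma 3 give
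$$
\begin{aligned}
\mathbb EY&\le\mathbb E\max_j\Big(\sum_s\big(|Z_{i_sj}|-|Z_{i'_sj}|\big)\Big)_+
\le2\,\mathbb E\max_j\Big(\sum_s\xi_s|Z_{i_sj}|\Big)_+\\
&\le\sqrt{2\pi}\,\mathbb E\max_j\Big(\sum_s\zeta_s|Z_{i_sj}|\Big)_+
=O(\delta\sqrt{\ln K}).
\end{aligned}
$$
The third inequality uses $\mathbb E|\zeta_s|=\sqrt{2/\pi}$.

For $j\notin S$, (3) gives $\|G_{Pj}\|_1\le\sqrt h\,\delta$. Thus, by (4),
$$F(S)\le1-\frac\varepsilon2+Y+\sqrt h\,\delta+\frac{\sqrt K\,\delta^2}{1-\delta}.$$
By (6), $h\delta^2\le34/(\varepsilon L_0^2)$ and $\sqrt K\delta^2\le2/L_0$. For large $L_0$, it follows that $F(S)\le1-\varepsilon/4+Y$. Markov's inequality now gives
$$\Pr\{F(S)\ge1\}\le4\,\mathbb EY/\varepsilon=O(\varepsilon^{-1}K^{-1/4}\sqrt{\ln K}).$$
This is less than $1$ when $L_0$ is large, since $K\ge L_0^4$. ∎

**Corollary 1.** *There are absolute constants $c,C>0$ such that $c\theta\le\tau(K,n)\le C\theta$ for all $n>K\ge2$. If $L\to\infty$ and $L=o(\sqrt K)$, then*
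$$\tau(K,n)=(1+o(1))\sqrt{2L/K}.$$

**Proof.** The upper bounds follow from Theorem 1, Lemma 1 and $\tau\le1$. Theorem 2 with $\Lambda=L$ gives the asymptotic lower bound.

For the general lower bound, take $\varepsilon=1/2$ and $\Lambda=\min\{L,\sqrt K/L_0\}$, so that $K\theta^2\le L_0\Lambda$. If $\Lambda\ge L_0$, Theorem 2 gives $\tau\ge\theta/\sqrt{2L_0}$. Otherwise $\theta<L_0/\sqrt K$, and the bound $\tau\ge1/\sqrt{K+1}$ of [5] suffices. ∎

It remains to decide when the constant of [4] itself permits failure on every support. Recall that a Hadamard matrix of order $N$ has entries $\pm1$ and orthogonal rows.

**Theorem 3.** *For $n>K\ge2$, the equality $\tau(K,n)=1/\sqrt{K+1}$ holds if and only if one of the following is true:*

*(i) $n=K+1$, and there is a symmetric Hadamard matrix of order $K+1$ whose diagonal entries all equal $1$;*

*(ii) $K=3$ and $n\in\{5,6\}$.*

*In these cases the infimum is attained by a matrix on which OMP fails through ties.*

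The trace $N$ of a matrix in (i) is an integer multiple of $\sqrt N$, so $N$ must be a perfect square. Such matrices exist for $N=4^r$, as tensor powers of $2I_4-J$, where $J$ denotes an all-ones matrix. They also exist for $N=4u^4$, for every positive integer $u$ [13].

The idea of studying the equality case of a recovery bound comes from [4]. The next lemma does this for the bound of [5].

**Lemma 4.** *Suppose that $\delta\le1/\sqrt N$, and put $H=N(G-I)$. If $S$ is a support and $j\notin S$ satisfies $\|G_{SS}^{-1}G_{Sj}\|_1\ge1$, then $H_{jj}=1$ and $|H_{ij}|=1$ for all $i\in S$.*

**Proof.** We work in the coordinates $T=S\cup\{j\}$, with $E=G_{TT}-I$. Choose $\sigma\in\{\pm1\}^S$ such that $f=\sigma^TG_{SS}^{-1}G_{Sj}\ge1$. Let $x=G_{SS}^{-1}\sigma$, and extend $x$ and $\sigma$ by zero. Then $Ex=\sigma-x+fe_j$, so
$$0\ge\|Ex\|^2-\frac{\|x\|^2}N=f^2-1+\frac KN\Big\|x-\frac NK\sigma\Big\|^2.$$
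This forces $f=1$, $x=N\sigma/K$ and $\|Ex\|^2=\|x\|^2/N$. Since $I/N-E^2$ is positive semidefinite, we get $E^2x=x/N$. In terms of $H$,
$$H_{TT}\sigma=Ke_j-\sigma,\qquad H_{TT}^2\sigma=N\sigma.$$
Applying $H_{TT}$ to the first identity gives $H_{TT}e_j=e_j+\sigma$. ∎

**Proof of Theorem 3.** In case (i), let $H$ be the given Hadamard matrix. In case (ii), let $H=2I_n-J$. In both cases $G=I+H/N$ is positive semidefinite, so $G=A^TA$ for some $A$. Every principal submatrix of $H$ of order $N$ is a Hadamard matrix with unit diagonal, so $\delta=1/\sqrt N$.

Given a support $S$, choose $j\notin S$ and let $x$ equal $H_{Sj}$ on $S$ and zero elsewhere. In case (i), $H^2=NI$ gives $Gx=\frac KN(x+e_j)$. In case (ii), all entries of $Gx$ are $\pm3/4$. Thus all columns tie, and OMP can select $j$. With [5], this proves $\tau=1/\sqrt N$.

Conversely, suppose that $\tau=1/\sqrt N$. The Gram matrices of a minimizing sequence are bounded. By Lemma 1 and continuity, a limit point $G$ has $\delta\le1/\sqrt N$ and $F(S)\ge1$ for every $S$. Put $H=N(G-I)$. By Lemma 4, every support $S$ has a *rival*, meaning an index $j\notin S$ with $H_{jj}=1$ and $|H_{ij}|=1$ for all $i\in S$.

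Call a set $Q$ of $N$ indices *full* if $H_{QQ}$ has entries $\pm1$ and unit diagonal. A full set exists: start with $Q=\emptyset$, and repeatedly add to $Q$ a rival of some support containing $Q$. For a full set, $H_{QQ}$ has Frobenius norm $N$ and spectral norm at most $\sqrt N$, so it is a Hadamard matrix. This proves (i) if $n=N$. It also excludes $K=2$.

Now let $n>N$. Take a full set $Q$, an index $v\notin Q$ and an index $c\in Q$, and put $Q'=Q\setminus\{c\}$. The submatrix $M$ of $H$ with rows $Q'$ and columns $Q'\cup\{v\}$ has norm at most $\sqrt N$, while
$$MM^T=NI-H_{Q'c}H_{Q'c}^T+H_{Q'v}H_{Q'v}^T.$$
Testing against vectors orthogonal to $H_{Q'c}$ shows that
$$H_{Q'v}\ \text{is a scalar multiple of}\ H_{Q'c}. \tag{8}$$
For distinct $c,c'\in Q$, orthogonality of the columns of $H_{QQ}$ gives
$$\sum_{i\in Q\setminus\{c,c'\}}H_{ic}H_{ic'}=-2H_{cc'}. \tag{9}$$

Suppose that $K>3$. The sum in (9) has $K-1>2$ terms, so the two restricted columns are not proportional. By (8), $H_{iv}=0$ for $i\in Q\setminus\{c,c'\}$. Since $c,c'$ and $v$ are arbitrary, $H$ vanishes between $Q$ and its complement. A support that meets both then has no rival, which is a contradiction.

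So $K=3$, and (9) says that $H_{ic}H_{ic'}=-H_{cc'}$ for distinct $i,c,c'\in Q$. After changing signs of columns of $A$, we may assume that $H_{QQ}=2I-J$. Then (8) shows that $H_{Qv}$ is a constant vector for each $v\notin Q$. In particular, for any full set and any $v$ outside it, $|H_{iv}|$ is the same for all $i$ in the set.

Fix distinct $a,b,c\in Q$ and $v\notin Q$, and let $j$ be a rival of $\{a,b,v\}$. If $j\in Q$, then $|H_{av}|=|H_{jv}|=1$. If $j\notin Q$, then $\{a,b,c,j\}$ is full, and the same conclusion follows. Changing signs outside $Q$, we obtain $H_{Qv}=-\mathbf 1$ for all $v\notin Q$.

For $T=\{a,b,c,v\}$, the positive semidefinite matrix $4I-H_{TT}^2$ has a zero diagonal entry at $a$. Its $(a,v)$ entry therefore vanishes, which gives $H_{vv}=1$. Thus $H_{TT}=2I-J$, and applying (8) to $T$ gives $H_{vv'}=-1$ for every other $v'\notin Q$. Hence $G=\frac32I-\frac14J$, which is positive semidefinite only if $n\le6$. This is case (ii). ∎

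For $n=6$, the exceptional matrix is a rescaling of the simplex in [7].

## 3. Future Work

Corollary 1 gives the order of $\tau(K,n)$ everywhere, but its leading constant only when $L\to\infty$ and $L=o(\sqrt K)$. It remains open whether $K^{1/4}\tau(K,n)$ converges as $K\to\infty$ with $L/\sqrt K\to\infty$, and what its limit would be. The leading constant is also unknown when $n/K$ tends to a fixed number greater than $1$.

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 51 (2005), 4203–4215.

[2] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 58 (2012), 3654–3656.

[3] J. Wang and B. Shim, "On the recovery limit of sparse signals using orthogonal matching pursuit," *IEEE Trans. Signal Process.*, 60 (2012), 4973–4976.

[4] J. Wen, X. Zhu and D. Li, "Improved bounds on the restricted isometry constant for orthogonal matching pursuit," arXiv:1406.4335.

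[5] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708.

[6] J. Wen, Z. Zhou, J. Wang, X. Tang and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," arXiv:1512.07248.

[7] T. T. Cai, L. Wang and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, 56 (2010), 3516–3522.

[8] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, 7 (2008), 197–215.

[9] K. Schnass, "Average performance of orthogonal matching pursuit (OMP) for sparse approximation," arXiv:1809.06684.

[10] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, 50 (2004), 2231–2242.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

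[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[13] W. H. Haemers and Q. Xiang, "Strongly regular graphs with parameters $(4m^4,2m^4+m^2,m^4+m^2,m^4+m^2)$ exist for all $m>1$," *European J. Combin.*, 31 (2010), 1553–1559.
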